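# The Cost of Finding Fixed Points without Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Kim, and Kojima extend Tarski's fixed-point theorem from lattices to pseudo lattices, which in the finite case are the partially ordered sets with largest and smallest elements. We show that the fast algorithms for Tarski's theorem do not extend with it. There are $n$-point pseudo lattices in $\mathbb Z^3$, each a union of three chains, on which finding any fixed point of a nondecreasing map takes $\Omega((n/\log n)^{1/4})$ evaluations in the worst case. This holds for randomized algorithms that know the domain in full. When the domain and the map are given by circuits, the problem is PLS-complete. Three chains is the exact threshold: $O(\log^2 n)$ evaluations suffice on two chains, and they suffice on three if the domain is a lattice or the fixed point is unique.

## 1. Introduction

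Tarski's theorem gives the analyst of a model with complementarities two things. It guarantees an equilibrium, and in low dimension it comes with a fast way to find one. A nondecreasing self-map of the grid $\{1,\dots,N\}^3$ may need on the order of $N$ iterations to settle, yet binary search locates a fixed point with $O(\log^2N)$ evaluations.

Che, Kim, and Kojima (2026), henceforth CKK, show that the first benefit does not depend on the lattice property. Their Theorems 5 and 6 give existence, extremal fixed points, and monotone comparative statics on any complete **pseudo lattice**. Every finite ordered set with a top and a bottom qualifies. Since so much of the theory carries over, one may hope that the second benefit does too, at least in low dimension.

This paper shows that it does not. We construct pseudo lattices with $n$ points in $\{1,\dots,n\}^3$ on which every randomized algorithm needs $\Omega((n/\log n)^{1/4})$ evaluations, in the worst case, to find a fixed point of a nondecreasing map (Theorem 1). The bound is exponential in the number of bits needed to write down a point. The algorithm knows the domain, has unlimited computing power, and may return any fixed point.

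We also determine the computational complexity of the problem. With circuits describing the domain and the map, it is PLS-complete in dimension three (Theorem 2), and thus as hard as general local search. Tarski's problem on grids belongs to PPAD, the class associated with Brouwer's theorem. Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, therefore, the pseudo-lattice problem has no polynomial-time reduction to the grid problem, even with the dimension allowed to grow.

The hard domains are unions of just three chains, and this cannot be improved. On two chains, a binary search along iterated pseudo joins finds a fixed point with $O(\log^2n)$ evaluations. On three chains, the same number finds a cycle of length at most three. It also finds a fixed point if the domain is a lattice or the fixed point is unique.

The construction rests on a connection with circle maps. A monotone map that swaps two chains behaves like a rotation, and its speed of rotation can fall only where a fixed point occurs. We let the speed fall from one to zero in many small steps, each of which is difficult to notice. A third chain provides switches that conceal where the steps are taken.

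Our domains are built for the purpose. We do not claim hardness for spaces of lotteries or for CKK's pseudo quasi-supermodular games.

**Related Literature.** The existence results go back to Tarski (1955), Abian and Brown (1961), and Zhou (1994). Dang, Qi, and Ye (2020) find a fixed point on $\{1,\dots,N\}^d$ with $O(\log^dN)$ queries. Etessami, Papadimitriou, Rubinstein, and Yannakakis (2020), the closest antecedent, extend that bound to all known finite lattices of order dimension $d$. They also prove an $\Omega(\log^2N)$ lower bound and place the grid problem in $\mathrm{PLS}\cap\mathrm{PPAD}$. Fearnley, Pálvölgyi, and Savani (2022) match the lower bound for $d=3$.

Recent lower bounds draw their strength from the dimension. Chen, Gao, Li, Rubinstein, and Yannakakis (2026) prove $(\log N)^{\Omega(\log d)}$; see also Liu and Wang (2026), Li, Ma, Yang, and Zhao (2026), and Zólomy (2026). Batziou, Fearnley, Hollender, and Savani (2026) exclude polynomial time in unbounded dimension under cryptographic assumptions. Bounds polynomial in the size of the domain were known for different tasks: finding an *extremal* fixed point (Etessami et al., 2020), or working with an *unknown* order (Chang, Lyuu, and Ti, 2008). We know of no earlier such bound for an arbitrary fixed point on a known domain.

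Rotation numbers, Farey fractions, and monotone retractions are classical tools. Hiding a solution at the end of a random path is an idea of Aldous (1983). The new ingredient is the realization of a sequence of circle maps on three chains.

Section 2 sets up the problem. Section 3 treats the cases in which fast search is possible. Section 4 presents the lower bounds, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1 The domain

Throughout, $X$ is a nonempty finite partially ordered set with $n$ points. Following CKK, the **pseudo join** of two points is the set of their minimal upper bounds, and the **pseudo meet** is defined dually. If these sets are always nonempty, $X$ is a **pseudo lattice**. For finite $X$, this is equivalent to having a smallest element $\bot$ and a largest element $\top$, and completeness is automatic.

We say that $X$ has **width at most $w$** if it is a union of $w$ chains. Such a set can be placed in $\mathbb Z^w$, ordered coordinatewise, in a standard way.

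**Lemma 1.** *Let $X$ be the union of chains $C_1,\dots,C_w$, each containing $\bot$, and let $c_k:C_k\to\mathbb Z$ be strictly increasing. Then $x\mapsto\big(c_k(\max\{y\in C_k:y\le x\})\big)_{k}$ is an order embedding.*

*Proof.* The map is nondecreasing. If $x\in C_k$ and the $k$-th coordinate of $x$ is at most that of $x'$, then $x\le\max\{y\in C_k:y\le x'\}\le x'$. ∎

**Example 1.** CKK's first example of a pseudo lattice that is not a lattice is $\{(0,0),(1,0),(0,1),(2,1),(1,2),(3,3)\}$. It has width two.

**Example 2 (A strip).** Our domains are assembled from finite pieces of the following infinite set. Fix $R\ge1$, and let $A_i=(i,i+R)$ and $B_i=(i+R,i)$ for $i\in\mathbb Z$. Each of $A_i\le B_j$ and $B_i\le A_j$ holds exactly when $j\ge i+R$. If $g$ is nondecreasing and $g(i+R)=g(i)+R$, then
$$A_i\mapsto B_{g(i)},\qquad B_i\mapsto A_{g(i)}$$
is nondecreasing. When $i\le g(i)<i+R$ for all $i$, no point is comparable with its image.

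### 2.2 The search problem

An algorithm knows $X$ and its order, and seeks a fixed point of an unknown nondecreasing $F:X\to X$. A **query** reveals $F(x)$ at one chosen point. Since a nondecreasing function is a pseudo monotonic correspondence, our lower bounds apply to the setting of CKK's Theorem 5 as well as to its single-valued corollary. The lattice benchmark is the following.

**Fact 1** (Fearnley, Pálvölgyi, and Savani, 2022). *On a product of three chains with at most $n$ points each, a fixed point of a nondecreasing map can be found deterministically with $O(\log^2n)$ queries.*

In the circuit version, **PseudoTarski**, the input consists of an integer $N$ in binary, a circuit recognizing a set $X\subseteq\{0,\dots,N\}^3$, and a circuit computing a self-map $F$ of that grid. The corners $(0,0,0)$ and $(N,N,N)$ belong to $X$ by convention. A solution is a fixed point in $X$ or a violation of the hypotheses. A violation is a point $x\in X$ with $F(x)\notin X$, or a pair $x\le y$ in $X$ with $F(x)\not\le F(y)$.

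## 3. When Binary Search Works

We first identify what a hard instance must avoid.

**Proposition 1.** *On a pseudo lattice of width at most two, a fixed point of a nondecreasing map can be found deterministically with $O(\log^2n)$ queries.*

On two chains, a pseudo join has at most two elements. Taking pseudo joins repeatedly thus produces a sequence of pairs that does not depend on $F$, and one can bisect along it. On three chains, a pseudo join may have three elements, and the relevant pair can depend on $F$. Part of the conclusion nevertheless survives.

**Proposition 2.** *Let $F$ be nondecreasing on a pseudo lattice $X$ of width at most three. With $O(\log^2n)$ queries, a deterministic algorithm finds*

*(i) a nonempty set of at most three points that $F$ permutes;*

*(ii) the fixed point of $F$, if it is unique;*

*(iii) a fixed point of $F$, if $X$ is a lattice.*

Part (iii) is essentially known from Fact 1 and Etessami et al. (2020, Section 7), and is included for comparison.

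For an arbitrary pseudo lattice, Aldous's (1983) sampling method uses $O(\sqrt n)$ queries. List $X$ in an order consistent with $\le$, and put $E=\{x:x\le F(x)\}$ and $k=\lceil\sqrt n\rceil$. Query $\bot$ and $k$ uniformly random points, then iterate $F$ from the highest-listed member of $E$ found. The iterates stay in $E$ and rise until they stop. If $|E|\le k$, this takes at most $k$ steps. Otherwise the sample meets the $k$ highest-listed members of $E$ with probability at least $1-1/e$, and then $k$ steps again suffice.

## 4. Lower Bounds

### 4.1 Queries and computation

**Theorem 1.** *There is $\gamma>0$ such that, for every sufficiently large $n$, some $n$-point pseudo lattice $X_n\subseteq\{1,\dots,n\}^3$ of width at most three has the following property. Any randomized algorithm that finds a fixed point of each nondecreasing $F:X_n\to X_n$ with probability at least $1/2$ makes at least $\gamma(n/\log n)^{1/4}$ queries in the worst case.*

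**Theorem 2.** *PseudoTarski is PLS-complete. It remains PLS-hard when $X$ has width at most three and $F$ is a nondecreasing self-map of $X$.*

Both theorems follow from one construction, which we describe next.

### 4.2 From circle maps to three chains

A **lift of type $(R,R')$** is a nondecreasing map $\varphi:\mathbb Z\to\mathbb Z$ with $\varphi(i+R)=\varphi(i)+R'$. It represents a map from a circle with $R$ points to one with $R'$ points.

A **frame** is a row of **cells** $s=0,\dots,m$ with positive integer **sizes** $R_s$. Between cells $s-1$ and $s$ lies **junction** $s$. It carries two lifts $\varphi_s^0,\varphi_s^1$ of type $(R_{s-1},R_s)$, called **links**, with $0\le\varphi_s^j(0)<R_s$.

A **filling** of the frame gives each cell a lift $g_s$ of type $(R_s,R_s)$ with $i\le g_s(i)\le i+R_s$, and gives each junction a **label** $\ell_s\in\{0,1,*\}$. It must satisfy:

- **(F1)** $g_0(i)=i+R_0$ and $g_m(i)=i$ for all $i$;
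- **(F2)** if $\ell_s=j\in\{0,1\}$, then $\varphi_s^j\circ g_{s-1}\le g_s\circ\varphi_s^j$.

A junction labelled $*$ is a **break**. Every filling has one. Indeed, the rotation number $\lim_k g_s^k(0)/(kR_s)$ is one in the first cell and zero in the last, and (F2) prevents it from falling at any junction that is not a break.

**Proposition 3.** *For each frame there is a pseudo lattice $X$ of width at most three with $2+36\sum_sR_s$ points, and for each filling there is a nondecreasing $F:X\to X$, such that:*

*(i) from any fixed point of $F$, a break can be read off without consulting the filling;*

*(ii) given the frame, $F(x)$ can be evaluated by reading at most two labels and one value $g_s(i)$.*

The domain depends only on the frame, so disclosing it reveals nothing about the filling. Each cell becomes a piece of the strip in Example 2. Near a junction, one side of the strip is present in two copies, one for each link, which accounts for the third chain. The map uses the copy named by the label and folds the unused copy onto the opposite side. Near a break it is constant, and elsewhere it swaps the two sides.

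### 4.3 Hiding the breaks

A large fall in the rotation number would be easy to locate by bisection. We therefore descend through all fractions with bounded denominator.

**Fact 2** (Hardy and Wright, 1979, Theorems 28 and 30). *If $a/b>c/d$ are consecutive among the reduced fractions in $[0,1]$ with denominator at most $2K$, then $ad-bc=1$ and $b+d>2K$.*

In particular, one of the two denominators exceeds $K$. If $d>K$, changing the rotation by $c/d$ at a single one of its $d$ points raises its rotation number to $a/b$. If $b>K$, a single change lowers $a/b$ to $c/d$. Random links move this defect around the circle, and the break is the junction where it disappears. An algorithm must then either read the links one after another or guess among at least $K$ positions.

There are $O(K^2)$ fractions, and each needs $O(K\log K)$ cells of size $O(K)$. This gives the exponent $1/4$ in Theorem 1. For Theorem 2, the defects instead encode an instance of local search.

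**Application to games.** The usual encoding of fixed points as equilibria (see Etessami et al., 2020) transfers the lower bound to games.

**Corollary 1.** *Consider two-player games in which both strategy sets are $X_n$, payoffs have increasing differences, and best responses are single-valued and nondecreasing. Finding a pure Nash equilibrium with probability at least $1/2$ takes $\Omega((n/\log n)^{1/4})$ evaluations of payoffs or best responses at pure strategies, in the worst case.*

*Proof.* Given $F$, let $u_1(x,y)=-\|x-F(y)\|^2$ and $u_2(x,y)=-\|y-x\|^2$. The cross terms $2x\cdot F(y)$ and $2x\cdot y$ have increasing differences. The best responses are $F$ and the identity, so the pure equilibria are the pairs $(x,x)$ with $F(x)=x$. Each evaluation needs at most one query to $F$. ∎

## 5. Concluding Remarks

On finite domains, removing the lattice property preserves the existence and comparative statics of fixed points, but it can raise the cost of finding one exponentially. Measured by width, this first happens at three.

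Three questions remain. First, the optimal randomized exponent on three chains lies between $1/4$ and $1/2$, and we have not determined it. Second, we do not settle the case of subsets of the plane with width greater than two.

Finally, the payoffs in Corollary 1 need not be pseudo quasi-supermodular in a player's own strategy. CKK's games may therefore still be easy to solve. Our results show that a fast method for them would have to use more than the monotonicity of best responses.

## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** Maintain $p\le q$ with $p\le F(p)$ and $F(q)\le q$, starting from $\bot$ and $\top$. Then $F$ maps $Y=[p,q]$ into itself. Partition $Y$ into chains $A$ and $B$ with $|A|\ge|Y|/2$, and let $x$ be a median of $A$. We use $O(\log n)$ queries to find $z\in Y$ such that
$$\big(z\le F(z)\text{ and }z\not<x\big)\quad\text{or}\quad\big(F(z)\le z\text{ and }z\not>x\big).$$
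In the first case, replacing $p$ by $z$ removes all points of $A$ strictly below $x$. In the second, replacing $q$ by $z$ removes those strictly above $x$. Either way, at least $|Y|/4-1$ points disappear. After $O(\log n)$ rounds, $Y$ has bounded size and can be searched exhaustively.

Let $y=F(x)$. If $y$ is comparable with $x$, take $z=x$. If not, then $y\in B$, and we take $z=y$ whenever $F(y)$ is comparable with $y$. In the remaining case $F(y)\in A$. By duality, assume $F(y)\ge x$.

Call an incomparable pair $\{a,b\}$ *rising* if $F(a)\ge b$ and $F(b)\ge a$. Thus $E_0=\{x,y\}$ is rising. As long as $E_j$ has two elements, let $E_{j+1}$ be their pseudo join in $Y$. It has one or two elements, all strictly above those of $E_j$. The sequence therefore ends in a singleton, and constructing it takes no queries.

Bisection finds $j$ such that $E_j$ is a rising pair and $E_{j+1}$ is not. Since $E_j$ is rising, $F$ maps upper bounds of $E_j$ to upper bounds of $E_j$. Hence, for each $z\in E_{j+1}$, the point $F(z)$ lies weakly above some element of $E_{j+1}$. As $E_{j+1}$ is not a rising pair, some $z\in E_{j+1}$ satisfies $F(z)\ge z$. This $z$ is above $x$, as required. ∎

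**Proof of Proposition 2.** Cover $X$ by chains $C_1,C_2,C_3$ that contain $\bot$. For $y\in C_1\times C_2\times C_3$, let $D(y)$ be the set of points weakly below at least one of $F(y_1),F(y_2),F(y_3)$. Put $H(y)_k=\max(C_k\cap D(y))$. The map $H$ is nondecreasing and takes three queries to evaluate, so Fact 1 yields a fixed point $y$.

Let $O$ be the set of maximal elements of $D=D(y)$. Every point of $D$ is weakly below some $y_k\in D$. Thus $O\subseteq\{y_1,y_2,y_3\}$ and $F(D)\subseteq D$. Each $o\in O$ satisfies $o\le F(y_k)\le F(o')$ for some $k$ and some $o'\in O$, so $o=F(o')$ by maximality. Hence $O\subseteq F(O)$, and $F$ permutes $O$. This proves (i).

For (ii), the sequences $F^j(\bot)$ and $F^j(\top)$ both end at the unique fixed point. They bound $F^j(O)=O$, so $O$ consists of that point.

For (iii), instead let $H(y)_k$ be the largest element of $C_k$ weakly below $F(y_1\vee y_2\vee y_3)$. At a fixed point of $H$, every $y_k$ is weakly below this value and one equals it. So $y_1\vee y_2\vee y_3$ is fixed by $F$. ∎

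## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 3

Rescale cell $s$ to the grid $\Lambda_s=\frac1{R_s}\mathbb Z$. All the maps $g_s$ and $\varphi_s^j$ now commute with adding $1$. Moreover, $t\le g_s(t)\le t+1$, and $e\le\varphi_s^j(e)<e+1$ for each integer $e$.

The set of *positions* is $T=\bigcup_{s=0}^mT_s$, where $T_s=\Lambda_s\cap[6s,6s+6)$. The *zone* $z(t)$ of a position is the index $s\in\{0,\dots,m+1\}$ with $6s-3\le t<6s+3$.

**Step 1: A strip for each choice of links.** Fix $v\in\{0,1\}^{\{0,\dots,m+1\}}$ and write $\varphi_s=\varphi_s^{v_s}$. For $t\in T_s$ and $\tau\in\Lambda_s$, define
$$\hat t=\max\{t,\varphi_s(6s)\},\qquad \Phi_s(\tau)=\begin{cases}\tau&\text{if }\tau<6s+6,\\ \varphi_{s+1}(\tau)&\text{otherwise,}\end{cases}\qquad \rho^v(t)=\Phi_s(\hat t+1).$$
By convention, $\hat t=t$ on $T_0$ and $\Phi_m$ is the identity. Each $\Phi_s$ is nondecreasing, and $\rho^v(t)\in T$ whenever $\rho^v(t)<6m+6$. Write $\rho^0$ and $\rho^1$ for the two constant choices of $v$. We need three properties.

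- **(R1)** $\rho^v$ is nondecreasing, and $\rho^v(t)\ge\lfloor t\rfloor+1$.
- **(R2)** $\rho^v(t)=t+1$ unless $t\in[6s-1,6s+1)$ for a junction $s$. In that case $\rho^v(t)$ lies in $[6s,6s+2)$ and depends on $v$ only through $v_s$.
- **(R3)** If $j=v_{z(t)}$ or $j=v_{z(t')}$, then $\rho^v(t)\le t'$ if and only if $\rho^j(t)\le t'$.

For (R1), monotonicity on each $T_s$ is clear, and $t\in T_{s-1}$ gives $\rho^v(t)\le\Phi_{s-1}(6s+1)=\rho^v(6s)$. Also $\rho^v(t)\ge\Phi_s(\lfloor t\rfloor+1)\ge\lfloor t\rfloor+1$ for $t\in T_s$. Property (R2) is immediate from the definitions. By (R2), the two inequalities in (R3) could disagree only if $t$ and $t'$ both lay in the zone of some junction $s$. But then $j=v_s$ and $\rho^v(t)=\rho^j(t)$.

Let $Z^v=T\times\{A,B\}$, ordered by
$$(t,\alpha)\le(t',\alpha')\iff(\alpha=\alpha'\text{ and }t\le t')\ \text{ or }\ \rho^v(t)\le t'.$$
This is a partial order by (R1).

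**Step 2: One ordered set that retracts onto every strip.** Let $P=T\times\{A,0,1\}$. Draw an arc from $(t,\alpha)$ to $(t',\alpha')$ in each of these cases:

- **(A1)** $\alpha=\alpha'$ and $t<t'$;
- **(A2)** $\{\alpha,\alpha'\}=\{A,j\}$ with $j\in\{0,1\}$, and $\rho^j(t)\le t'$;
- **(A3)** $\{\alpha,\alpha'\}=\{0,1\}$ and $z(t)<z(t')$.

Arcs strictly raise the position, so reachability is a partial order. It has width at most three and does not depend on $v$.

Define $\iota:Z^v\to P$ by $\iota(t,A)=(t,A)$ and $\iota(t,B)=(t,v_{z(t)})$. It is nondecreasing by (A1)–(A3) and (R3). Call the points outside its image *idle*.

For $t$ in zone $s$, let $\kappa(t)$ be the point of $[6s-2,6s+2]$ nearest to $t$. Then $\kappa:T\to T$ is nondecreasing and $\lfloor t\rfloor\le\kappa(t)\le\lfloor t\rfloor+1$. Define $r:P\to Z^v$ to be $\iota^{-1}$ on the image of $\iota$, and put $r(t,j)=(\kappa(t),A)$ at idle points.

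**Claim 1.** *The map $r$ is nondecreasing.*

*Proof.* Consider an arc from $x=(t,\alpha)$ to $y=(t',\alpha')$. If neither end is idle, then $r(x)\le r(y)$ directly for (A1) and (A3), and by (R3) for (A2). If both ends are idle, use the monotonicity of $\kappa$.

Suppose one end is idle and the other is on chain $A$. The arc has type (A2), so $\lfloor t\rfloor+1\le\lfloor t'\rfloor$. Both images are on side $A$. The position of $r(x)$ is at most $\lfloor t\rfloor+1$, and that of $r(y)$ is at least $\lfloor t'\rfloor$.

Finally, suppose exactly one end is idle and neither is on chain $A$. Then $z(t)<z(t')$. If $x$ is idle and $s=z(t)$, we have
$$\rho^v(\kappa(t))\le\rho^v(6s+2)=6s+3\le t'.$$
If $y$ is idle and $s=z(t')$, we have
$$\rho^v(t)\le\rho^v(6s-3)=6s-2\le\kappa(t').$$
In both cases $r(x)\le r(y)$. ∎

**Step 3: A monotone map on the strip.** Given a filling, put $v_s=\ell_s$ at junctions that are not breaks, and $v_s=0$ at all other indices. Write $\rho=\rho^v$, and define
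$$G(t)=\Phi_s(g_s(\hat t))\qquad\text{for }t\in T_s.$$
Then $t\le G(t)\le\rho(t)$. Also $G(t)\in T$, where for $s=m$ we use (F1). Clearly $G$ is nondecreasing on each $T_s$. If junction $s$ is not a break and $t\in T_{s-1}$, then (F2) gives
$$G(t)\le\varphi_s(g_{s-1}(6s))\le g_s(\varphi_s(6s))=G(6s).\tag{1}$$

**Claim 2.** *If $z(t)$ is not a break and $\rho(t)\in T$, then $\rho(G(t))\le G(\rho(t))$.*

*Proof.* Let $t\in T_s$ and $e=6s+6$. If $t<e-1$, then $\rho(t)=\hat t+1$ and $G(t)=g_s(\hat t)$. Both lie in $T_s$ and are at least $\hat t$, so both sides of the inequality equal $\Phi_s(g_s(\hat t)+1)$.

If $t\ge e-1$, then $s<m$ and $z(t)=s+1$. Put $\varphi=\varphi_{s+1}$. Since $\rho(t)=\varphi(t+1)\in[\varphi(e),e+2)$,
$$G(\rho(t))=g_{s+1}(\varphi(t+1)).$$
Either $G(t)=g_s(t)\in[e-1,e)$, or $G(t)=\varphi(g_s(t))\in[\varphi(e),e+2)$. In both cases
$$\rho(G(t))=\varphi(g_s(t))+1=\varphi(g_s(t+1)).$$
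Now apply (F2). ∎

Let $\bar\alpha$ denote the side opposite to $\alpha$. Define $f:Z^v\to Z^v$ by
$$f(t,\alpha)=\begin{cases}(6s,A)&\text{if }s=z(t)\text{ is a break},\\ (G(t),\bar\alpha)&\text{otherwise.}\end{cases}$$
Its fixed points are exactly the points $(6s,A)$ with $s$ a break.

**Claim 3.** *The map $f$ is nondecreasing.*

*Proof.* For a break $s$, we have $f(t,\alpha)\le(6s,A)$ if $z(t)\le s$, and $f(t,\alpha)\ge(6s,A)$ if $z(t)\ge s$. This is clear when $z(t)$ is itself a break. Otherwise, the first assertion follows from $\rho(G(t))\le\rho(\rho(6s-3))=6s-1$. The second follows from $G(t)\ge t\ge6s+3>\rho(6s)$.

Now let $(t,\alpha)\le(t',\alpha')$. If some break $s$ satisfies $z(t)\le s\le z(t')$, then $f(t,\alpha)\le(6s,A)\le f(t',\alpha')$. If there is none, $G$ is nondecreasing on $T\cap[t,t']$ by (1). This settles the case $\alpha=\alpha'$. When $\alpha\ne\alpha'$, we have $\rho(t)\le t'$, and Claim 2 gives $\rho(G(t))\le G(\rho(t))\le G(t')$. ∎

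**Step 4: Adding a bottom and a top.** On $P$, put $F=\iota\circ f\circ r$. This map is nondecreasing. If $F(x)=x$, applying $r$ shows that $r(x)$ is fixed by $f$. Hence $x=(6s,A)$ for a break $s$.

Add a smallest element $\bot$ and set $F(\bot)=(0,A)$. By (F1), every value of $f$ has position at least $1=\rho(0)$ and so lies above $(0,A)$. Thus $F$ remains nondecreasing.

Finally, place an order-reversed copy of $P\cup\{\bot\}$ entirely above the original, and let $F$ act on the copy by the same rule. The resulting set $X$ has a top, a bottom, width at most three, and the stated size. The map $F$ is nondecreasing on $X$, and (i) holds in both halves.

For (ii), take a point in zone $s$. Applying $r$ uses only $\ell_s$ and preserves the zone. Applying $f$ uses $\ell_s$ and at most one value of $g_{s-1}$ or $g_s$. The result lies in zone $s$ or $s+1$, so $\iota$ uses only $\ell_s$ or $\ell_{s+1}$. ∎

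### B.2 Proof of Theorem 1

**The frame.** Let $K=2^k\ge2$, and list the fractions of Fact 2 from $1/1$ down to $0/1$. Give each fraction $a/b$ a *base cell* of size $b$, always filled with $i\mapsto i+a$. Then (F1) holds.

Between the base cells of consecutive fractions $a/b>c/d$, insert a *stage* of $kK$ new cells and $kK+1$ junctions. One of these junctions is the *anchor*.

- If $d>K$, the anchor comes first and the new cells have size $R=d$.
- Otherwise $b>K$. The anchor comes last and the new cells have size $R=b$.

Both links at the anchor are $\psi(i)=\lfloor id/b\rfloor$. Since $ad=bc+1$,
$$\psi(i+a)=\psi(i)+c+\mathbf 1[i\equiv-a\ (\mathrm{mod}\ b)],\qquad\psi(-a)=-c-1.\tag{2}$$

Group the other junctions into $K$ *segments* of $k$ consecutive junctions, numbered away from the anchor. At these junctions, link $0$ is the identity. Within each segment, the links numbered $1$ are the translations by $1,2,\dots,2^{k-1}$. Assign each new cell to the segment of its adjacent junction on the side away from the anchor.

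There are $O(K^2)$ stages, so the domain of Proposition 3 has $O(K^4\log K)$ points.

**A random filling.** In each stage, draw a uniform bit for every junction other than the anchor, and draw $\eta$ uniformly from $\{1,\dots,K\}$. All draws are independent. The bits select links. The total selected translation $\delta_h$ in segment $h$ is uniform on $\{0,\dots,K-1\}$.

Label the anchor $0$. Label with $*$ the junction of segment $\eta$ farthest from the anchor. Label every other junction with its bit. The new cells between the anchor and the break, namely those of segments $1,\dots,\eta$, are *marked*.

Give each new cell $s$ a residue $w_s$ modulo $R$. Next to the anchor it is $-c-1$ if $d>K$, and $-a$ otherwise. For adjacent new cells, require $w_s-w_{s-1}$ to equal the translation selected at junction $s$. Fill the new cells with
$$g_s(i)=\begin{cases}i+c+\mathbf 1[s\text{ is marked and }i\equiv w_s]&\text{if }d>K,\\ i+a-\mathbf 1[s\text{ is marked and }i\equiv w_s]&\text{otherwise.}\end{cases}$$
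These are lifts with $i\le g_s(i)\le i+R$, because $0\le c<d$ and $1\le a\le b$.

We check (F2). At a junction that is neither the anchor nor the break, the adjacent cells are both marked or both unmarked, and (F2) holds with equality. At the anchor, if $d>K$, (F2) follows from (2), since $i\equiv-a\pmod b$ implies $\psi(i)\equiv-c-1\pmod d$. In the other case, (2) gives equality for $i\not\equiv-a$. For $i\equiv-a$, we have
$$\psi(i+a-1)=\lfloor(id+1-d)/b\rfloor+c\le\psi(i)+c.$$

**The lower bound.** A *probe* reads one label or one value $g_s(i)$.

**Claim 4.** *A deterministic algorithm making at most $q$ probes reads a label $*$ with probability at most $2q/K$.*

*Proof.* Run the algorithm against the following substitute oracle. Probes of anchors and base cells, whose answers are not random, are answered correctly. Any other probe *opens* the segment containing its junction or cell. At a junction, the oracle returns the bit. At a cell of segment $h$, it answers as if the cell were marked when segments $1,\dots,h$ of that stage are all open, and as if it were unmarked otherwise.

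This run never sees $*$ and is independent of all the variables $\eta$. Its answers depend only on the bits of open segments. Conditional on those bits, the bits of unopened segments remain independent and uniform. Consider two events.

- The run opens segment $\eta$ of some stage. It opens at most $q$ segments, so this has probability at most $q/K$.
- The run probes $g_s(i)$ with $i\equiv w_s$, where $s$ lies in a segment $h$ and some segment $h'<h$ of the same stage is unopened. Given all other bits, $w_s$ is a constant plus or minus $\delta_{h'}$. Since $R>K$, it is uniform on $K$ distinct residues. Each probe thus causes this event with probability at most $1/K$, for a total of at most $q/K$.

If neither event occurs, every answer is correct. No probed junction is a break. If segments $1,\dots,h$ are all open, then $\eta>h$ and the probed cell is marked. In the remaining case $i\not\equiv w_s$, so marking does not affect the answer. The true run then coincides with the substitute run. ∎

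By Proposition 3, an algorithm that finds a fixed point with $Q$ queries yields one that reads a label $*$ with $3Q+1$ probes. Averaging Claim 4 over the algorithm's randomness gives $2(3Q+1)/K\ge1/2$, so $Q\ge(K-4)/12$.

Given $n$, take the largest power of two $K$ whose domain has at most $n$ points. Then $K=\Omega((n/\log n)^{1/4})$. Pad the domain to exactly $n$ points with a chain at the bottom, and map the new points to the old smallest element. This creates no fixed points. Lemma 1, with each chain numbered consecutively from $1$, places the result in $\{1,\dots,n\}^3$. ∎

### B.3 Proof of Theorem 2

**Membership.** As in Etessami et al. (2020), search over the points $x\in X$ with $x\le F(x)$, starting from $(0,0,0)$. If $F(x)=x$, or $F(x)\notin X$, or $F(x)\not\le F(F(x))$, we have a solution. Otherwise move to $F(x)$, which raises the sum of the coordinates.

**Hardness.** We reduce from the following problem.

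**Fact 3** (Morioka, 2001; see Fearnley, Goldberg, Hollender, and Savani, 2022). *Given a circuit $S:\{1,\dots,M\}\to\{1,\dots,M\}$ with $S(1)>1$, it is PLS-complete to find $u$ with $S(u)>u$ and $S(S(u))\le S(u)$.*

Call $u$ *active* if $S(u)>u$, and *good* if both $u$ and $S(u)$ are active. The solutions are the active nodes that are not good.

Let $J=4M^2$. For $j=0,\dots,J$, let $\theta_j$ be the largest fraction with denominator at most $2M$ that does not exceed $1-j/J$. The continued fraction algorithm computes $\theta_j$ in time polynomial in $\log M$. Distinct fractions of this kind differ by at least $1/J$. Hence $\theta_{j-1}$ and $\theta_j$ are equal or consecutive, and Fact 2 applies with $K=M$.

Give each $\theta_j$ a base cell as before. Since $\theta_0=1$ and $\theta_J=0$, (F1) holds. Put $M+1$ new cells between successive base cells. If $\theta_{j-1}=\theta_j$, these are copies of the base cell, with identity links and labels $0$.

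Otherwise write $\theta_{j-1}=a/b>c/d=\theta_j$, and give the new cells size $bd$. The first will carry $i\mapsto i+ad$ and the last $i\mapsto i+bc$. Both links are $i\mapsto di$ at the entering junction and $i\mapsto\lfloor i/b\rfloor$ at the leaving junction. These two junctions are labelled $0$ and satisfy (F2) with equality.

Let $\mu=d$ if $d>M$, and $\mu=b$ otherwise, so that $\mu>M$. Put $W_0=\mathbb Z$ and
$$W_h=\bigcup\{u+\mu\mathbb Z:\ u\text{ is good and }u\le h<S(u)\},\qquad h=1,\dots,M.$$
Then $W_M=\emptyset$, and
$$h\text{ good}\ \Rightarrow\ h+\mu\mathbb Z\subseteq W_h,\qquad h\text{ inactive}\ \Rightarrow\ W_{h-1}\subseteq W_h.\tag{3}$$
The second implication holds because an inactive $h$ is neither $1$ nor the successor of a good node.

Index the new cells by $h=0,\dots,M$, in an order specified below. Label the junction between cells $h-1$ and $h$ with $0$ if $h$ is inactive, with $1$ if $h$ is good, and with $*$ otherwise. Every break then names a solution. Link $0$ is always the identity.

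*Case $d>M$.* Place the cells in the order $0,\dots,M$. Fill cell $h$ with $g^{(h)}(i)=i+bc+\mathbf 1[i\in W_h]$. Let link $1$ into cell $h$ be $\varphi(i)=d\lfloor i/d\rfloor+h$. For inactive $h$, (3) gives $g^{(h-1)}\le g^{(h)}$. For good $h$, we have $\varphi(i)\in W_h$, so
$$\varphi(g^{(h-1)}(i))\le\varphi(i+ad)=\varphi(i)+ad=g^{(h)}(\varphi(i)).$$

*Case $d\le M$.* Place the cells in the order $M,\dots,0$. Fill cell $h$ with $g^{(h)}(i)=i+ad-\mathbf 1[i\in W_h]$. Let link $1$ out of cell $h$ send $i$ to the least integer $\varphi(i)\ge i$ congruent to $h$ modulo $b$. For inactive $h$, (3) gives $g^{(h)}\le g^{(h-1)}$. For good $h$, we have $g^{(h)}(i)\le g^{(h)}(\varphi(i))=\varphi(i)+bc$. The last number is congruent to $h$ modulo $b$, so
$$\varphi(g^{(h)}(i))\le\varphi(i)+bc\le g^{(h-1)}(\varphi(i)).$$

In both cases the maps are lifts of type $(bd,bd)$, with $\varphi(0)=h<bd$ and $i\le g^{(h)}(i)\le i+bd$. The first and last new cells carry the promised translations. We have thus defined a frame, depending only on $M$, and a filling.

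**The circuits.** All stages have the same number of cells. Given a cell or junction index, its size, links, label, and map can therefore be evaluated in polynomial time. In particular, testing $i\in W_h$ takes at most two evaluations of $S$, since the only candidate is $u=i\bmod\mu$. The formulas of Appendix B.1 then compute $F$ in polynomial time.

The order of $P$ is also decidable in polynomial time. An arc remains an arc when its tail is lowered or its head is raised along a chain. Together with (A1), this shows that a shortest path visits each chain at most once and has at most two arcs. To test for a two-arc path, use bisection to find the lowest point of the third chain that the starting point reaches by one arc. Comparisons in $X$ reduce at once to comparisons in $P$.

All cell sizes are at most $J$, so $t\mapsto\lfloor Jt\rfloor$ is strictly increasing on $T$ and easily inverted. Put $N=12(m+1)J+1$. Give $\bot$ the code $0$ and a point at position $t$ the code $1+\lfloor Jt\rfloor$. Give each point in the reversed copy the code $N$ minus that of its original. Include the bottom and the top in all three chains.

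Lemma 1 now embeds $X$ in $\{0,\dots,N\}^3$, with the extreme points at the corners. Bisection along each chain computes the embedding. One coordinate of every point is its own code, so membership and decoding require checking only three candidates. Extend $F$ arbitrarily outside $X$.

This produces, in polynomial time, an instance of PseudoTarski of width at most three with no violations. By Proposition 3(i), each of its solutions gives a break, and hence a solution of the problem in Fact 3. ∎
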